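\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,left=30mm,top=32mm,right=30mm,bottom=33mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{exam}[equation]{Example}
\newenvironment{pf}[1]{\noindent{\scshape Proof}#1.\hspace{1pt}}%
  {\hspace*{\fill}$\diamondsuit$\par\medskip}
\renewcommand{\labelenumi}{{\normalfont(\arabic{enumi})}}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ep}{\varepsilon}
\newcommand{\ti}{\tilde}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
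\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent{\itshape #1}}
\allowdisplaybreaks

\title{Optimal descent directions on sets\\ for arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mankau and Schuricht showed that a Lipschitz function $f:X\to\R$ has a unique
optimal descent direction on a set $A$ with $0\notin\partial f(A)$, provided
$X$ is reflexive and $X$, $X^*$ are strictly convex. We allow an arbitrary
norm and consider all Lipschitz perturbations of $f$ outside a $\sigma$-porous
set. For a given set $A$, existence and uniqueness then hold in every Banach
space. They hold on all sets $A$ simultaneously if and only if $X$ is
reflexive, and with stability uniform in $A$ if and only if $X$ is
superreflexive.
\end{abstract}

\section{Introduction}

A descent step of positive length for a nonsmooth function $f$ needs a
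direction along which $f$ decreases on a whole set. Goldstein~\cite{Go}
obtained such directions for balls in $\R^n$. Mankau \& Schuricht~\cite{MS}
introduced the gradient $\partial f(A)$ on a subset $A$ of a Banach space $X$.
Their main result \cite[Theorem~3.10]{MS} assumes that $X$ is reflexive and
that $X$ and $X^*$ are strictly convex. It states that $\partial f(A)$ has a
unique element $\ti a$ of minimal norm and that, if $\ti a\ne0$, there is a
unique optimal descent direction on $A$, namely the unit vector $\ti h$ with
$\sk{\ti a}{\ti h}=-\|\ti a\|$. Later algorithms use this fact in Hilbert
spaces (cf.~\cite{MS2}, \cite{DDLPY}). The assumptions exclude the maximum
norm and the 1-norm on $\R^n$, $n\ge2$, as well as the spaces $c_0$, $L^1$ and
$C[0,1]$. For a statement about \emph{every} $f$ the assumptions on $X$ cannot
be weakened. Indeed, existence fails for some linear $f$ if $X$ is not
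reflexive (cf.\ James~\cite{Ja1}), and uniqueness fails for some linear $f$ if
$X$ is not strictly convex.

We determine what is needed if one excludes a negligible set of functions.
For a fixed locally Lipschitz continuous $f$ we consider $f+g$, where $g$
ranges over all bounded Lipschitz functions outside a set that is
$\sigma$-porous in the Lipschitz norm. Such $g$ are called typical.
Section~\ref{s2} provides an exact sum rule and shows that, for typical $g$,
the directional derivatives of $f+g$ on all sets inherit the convexity of a
given equivalent norm. In Section~\ref{s3} we prove that, in an arbitrary
Banach space, $f+g$ typically has a unique optimal descent direction on a
prescribed set, unless the gradient on that set contains zero
(Theorem~\ref{given}). We also show that in a non-reflexive space this never
extends to all compact sets at once (Theorem~\ref{nonrefl}).
Section~\ref{s4} contains the main result, Theorem~\ref{main}. In a reflexive
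space with any norm, a single $\sigma$-porous exceptional set serves for
\emph{all} sets $A$, and the optimal descent direction is unique, stable, and
characterized by means of $\ti a$. Thus this property is equivalent to
reflexivity. Stability that is uniform in $A$ turns out to be equivalent to
superreflexivity (Theorem~\ref{unif}). Two examples show that small
perturbations cannot restore the uniqueness of $\ti a$ and that smooth
perturbations do not suffice for Theorem~\ref{main}.

The sum rule belongs to the results on prescribed generalized gradients by
Borwein \& Wang~\cite{BW} and Borwein, Moors \& Wang~\cite{BMW}, and we prove
the version needed here by their category method (cf.\ also Daniilidis \&
Flores~\cite{DF} for the role of the Lipschitz norm). The transfer of
convexity adapts the argument of Fabian, Zaj\'{\i}\v{c}ek \&
Zizler~\cite{FZZ} for the residuality of rotund norms. Theorem~\ref{given}
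follows the scheme of the variational principles of Deville, Godefroy \&
Zizler~\cite{DGZ} and Deville \& Revalski~\cite{DR}. These principles treat
one minimization problem, and Topalova \& Zlateva~\cite{TZ} treat a convergent
sequence of problems. In Theorem~\ref{main} there is one problem for each
subset of $X$, and we perturb $f$ rather than the functions to be minimized.

\medskip

{\itshape Notation:} $X\ne\{0\}$ is a real Banach space with unit sphere $S$
and dual $X^*$. Open $\ep$-neighborhoods of points and sets are written
$B_\ep(x)$ and $B_\ep(M)$. As in Clarke~\cite{Cl},
$f^0(x;h)=\limsup_{y\to x,\,t\downarrow0}\frac1t(f(y+th)-f(y))$ and
$\partial f(x)$ is the generalized gradient. $\cL$ is the Banach space of
bounded Lipschitz functions $g:X\to\R$ with
$\|g\|_\cL=\max\{\sup|g|,\operatorname{Lip}g\}$. A set $\cN\subset\cL$ is
\emph{porous} if there is $\alpha>0$ such that every ball of radius $r\le1$
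contains a ball of radius $\alpha r$ disjoint from $\cN$. Countable unions of
porous sets are \emph{$\sigma$-porous}. A statement holds for \emph{typical}
$g$ if it holds outside a $\sigma$-porous subset of $\cL$. It then holds on a
residual set and, in particular, for some $g$ of arbitrarily small norm.

\section{Perturbation of gradients on sets}\label{s2}

Throughout the paper $\Omega\subset X$ is nonempty and open and
$f:\Omega\to\R$ is locally Lipschitz continuous. We call a nonempty set
$A\subset\Omega$ \emph{admissible} if $f$ is Lipschitz continuous on a
neighborhood of $A$. This includes all nonempty compact sets, and it is not
affected by adding $g\in\cL$ to $f$. For admissible $A$ we put
(cf.~\cite{MS})
\[
 \partial f(A):=\overline{\operatorname{conv}}^*\bigcup_{x\in A}\partial f(x)\,,
 \quad f^0(A;h):=\sup_{x\in A}f^0(x;h)\,,\quad
 m_f(A):=\inf_{h\in S}f^0(A;h)\,.
\]
An admissible set is \emph{regular} for $f$ if $0\notin\partial f(A)$. An
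\emph{optimal descent direction} on a regular set $A$ is some $\ti h\in S$
with $f^0(A;\ti h)=m_f(A)$, and a \emph{minimizing sequence} is a sequence
$h_k\in S$ with $f^0(A;h_k)\to m_f(A)$.

We use the following facts from \cite[Propositions 2.3 and 3.2]{MS}. The
function $f^0(A;\cdot)$ is sublinear and Lipschitz continuous, and
$\partial f(A)$ consists of all $a\in X^*$ with $a\le f^0(A;\cdot)$. There is
an element $\ti a\in\partial f(A)$ of minimal norm, and
$\inf_{\|h\|\le1}f^0(A;h)=-\|\ti a\|$. Hence $A$ is regular if and only if
$m_f(A)<0$, and then $m_f(A)=-\|\ti a\|$. Every such $\ti a$ and every optimal
descent direction $\ti h$ satisfy
\begin{equation}\label{dual}
 \sk{\ti a}{\ti h}=f^0(A;\ti h)=-\|\ti a\|\,.
\end{equation}
In a reflexive space there is an optimal descent direction on each regular
set. We also use that $f^0(\cdot\,;h)$ is upper semicontinuous
(cf.~\cite[Prop.~2.1.1]{Cl}) and that, directly from the definition,
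\begin{equation}\label{pert}
 |(f+g)^0(x;h)-f^0(x;h)|\le L\|h\|
\end{equation}
if $g$ is Lipschitz continuous of rank $L$ near $x$. First we show that the
upper bound in \eqref{pert} can be attained at all points and in all
directions.

\begin{prop}[exact sum rule]\label{sum}
Let $U\subset\Omega$ be nonempty and open, let $q$ be an equivalent norm on
$X$, and let $\delta>0$. Then there is $g:X\to[-\delta,\delta]$ that vanishes
outside $U$, is Lipschitz continuous of rank $1$ with respect to $q$, and
satisfies
\[
 (f+g)^0(x;h)=f^0(x;h)+q(h)\quad\text{for all } x\in U,\ h\in X\,.
\]
\end{prop}

\begin{pf}{}
The statement does not depend on the choice of an equivalent norm, so we
assume $q=\|\cdot\|$. Let $\cG$ be the set of all
$g:X\to[-\delta,\delta]$ of rank~$1$ that vanish outside $U$. It is a
complete metric space with respect to uniform convergence. Let $D$ be a dense
subset of $X$ of minimal cardinality $\kappa$. A \emph{test} is a triple
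$\tau=(y,v,n)\in D\times D\times\N$ with $[y,y+v]\subset U$. We say that
$g\in\cG$ passes $\tau$ if there are $w\in X$ and $t\in\,]0,1]$ with
$[w,w+tv]\subset U\cap B_{1/n}([y,y+v])$ and
\begin{equation}\label{test}
 \frac{(f+g)(w+tv)-(f+g)(w)}{t}>f(y+v)-f(y)+\|v\|-\frac2n\,.
\end{equation}

\step{Step 1: separation of the tests.}
For each test we fix an integer $\nu\ge\max\{n,\|v\|\}$ such that
$B_{2/\nu}([y,y+v])\subset U$ and
\begin{equation}\label{shift}
 f(y+u+v)-f(y+u)>f(y+v)-f(y)-\tfrac1n\quad\text{for }\|u\|<\tfrac1\nu\,.
\end{equation}
We claim that the tests can be split into countably many classes, each with a
common $\nu$, and that there are $u_\tau\in B_{1/\nu}(0)$ such that the
segments $I_\tau:=u_\tau+[y_\tau,y_\tau+v_\tau]$ of one class have mutual
distances at least $\frac1{2\nu}$.

If $X$ is separable, each test forms its own class and $u_\tau=0$. Otherwise a
class consists of all tests with the same $\nu$. We well-order it such that
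each test has fewer than $\kappa$ predecessors, and we choose $u_\tau$
recursively. The closed span $Y_\tau$ of $y_\tau$, $v_\tau$ and all
$y_{\tau'},v_{\tau'},u_{\tau'}$ with $\tau'<\tau$ has a dense subset of
cardinality less than $\kappa$. Thus $Y_\tau\ne X$, and the Riesz lemma
provides $u_\tau\in B_{1/\nu}(0)$ with $\dist(u_\tau,Y_\tau)\ge\frac1{2\nu}$.
Since $I_{\tau'}\subset Y_\tau$ for $\tau'<\tau$ and
$I_\tau\subset u_\tau+Y_\tau$, the claim follows.

\step{Step 2: the functions passing all tests of one class contain a dense
open subset of $\cG$.}
Let $g_0\in\cG$, $\gamma\in\,]0,1[$, and $g_1:=(1-\gamma)g_0$. Put
$s:=\gamma\min\{\delta,\frac1{4\nu}\}$ and $t:=\frac1N$ with an integer
$N\ge2\nu/s$. For a test $\tau=(y,v,n)$ of the class we divide $I_\tau$ into
$N$ equal parts. By \eqref{shift}, one part $[w_\tau,w_\tau+tv]$ satisfies
\begin{equation}\label{part}
 f(w_\tau+tv)-f(w_\tau)>t\big(f(y+v)-f(y)-\tfrac1n\big)\,.
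\end{equation}
We define
\[
 c_\tau(x):=g_1(w_\tau)-s+\|x-w_\tau\|\,,\qquad
 g_2:=\min\{g_1,\inf_\tau c_\tau\}\,.
\]
Since $g_1$ has rank $1-\gamma$,
\[
 \gamma\|x-w_\tau\|-s\le c_\tau(x)-g_1(x)\le2\|x-w_\tau\|-s\,.
\]
Hence $g_1-s\le g_2\le g_1$, and $c_\tau\ge g_1$ outside
$B_{s/\gamma}(w_\tau)$. These balls are pairwise disjoint and lie in $U$.
Therefore $g_2\in\cG$ and $\sup|g_2-g_0|\le2\gamma\delta$. Moreover
$g_2(x)=c_\tau(x)$ if $\|x-w_\tau\|\le\frac s2$. As $\|tv\|\le\frac s2$, we get
$g_2(w_\tau+tv)-g_2(w_\tau)=t\|v\|$. By \eqref{part} and $\nu\ge n$, every
$g\in\cG$ with $\sup|g-g_2|<\frac t{2\nu}$ passes all tests of the class.
Since $\gamma$ is arbitrary, Step~2 is complete.

\step{Step 3: conclusion.}
By Baire's theorem some $g\in\cG$ passes all tests. Let $x\in U$ and $h\in X$.
Since $D$ is dense and $f$ is continuous, there are $y_k,v_k\in D$ and
$\lambda_k\downarrow0$ with
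\[
 y_k\to x\,,\qquad\frac{v_k}{\lambda_k}\to h\,,\qquad
 \frac{f(y_k+v_k)-f(y_k)}{\lambda_k}\to f^0(x;h)\,.
\]
Choose $n_k\in\N$ with $n_k\lambda_k\to\infty$. For large $k$ the triple
$(y_k,v_k,n_k)$ is a test. It yields $w_k\to x$ and $t_k\in\,]0,1]$, and
division of \eqref{test} by $\lambda_k$ gives
\[
 \liminf_{k\to\infty}\frac{(f+g)(w_k+t_kv_k)-(f+g)(w_k)}{t_k\lambda_k}
 \ge f^0(x;h)+\|h\|\,.
\]
As $f+g$ is Lipschitz continuous near $x$, we may replace $v_k$ by
$\lambda_kh$ here. Thus $(f+g)^0(x;h)\ge f^0(x;h)+\|h\|$, and \eqref{pert}
gives equality.
\end{pf}

\begin{cor}\label{glue}
Let $U_j\subset\Omega$, $j\in\N$, be pairwise disjoint nonempty open sets and
let $q_j\le\rho\|\cdot\|$ be equivalent norms. Then there is $g\in\cL$ with
$\|g\|_\cL\le\rho$ and
\[
 (f+g)^0(x;h)=f^0(x;h)+q_j(h)\quad\text{for all } j\in\N,\ x\in U_j,\ h\in X\,.
\]
\end{cor}

\begin{pf}{}
Take $g_j$ from Proposition~\ref{sum} for $U_j$, $q_j$ and $\delta=\rho$, and
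let $g:=\sum_jg_j$. We only have to check the Lipschitz estimate for
$x\in U_i$, $y\in U_j$ with $i\ne j$. By connectedness, $[x,y]$ contains a
point $z\notin U_i\cup U_j$. Then $g_i(z)=g_j(z)=0$ and
$|g(x)-g(y)|\le\rho\|x-z\|+\rho\|z-y\|=\rho\|x-y\|$.
\end{pf}

We measure the convexity of a sublinear function $p$ by
\[
 \Delta_p(h,h'):=p(h)+p(h')-p(h+h')\ge0\,,
\]
and we write $\Delta_{f,A}$ if $p=f^0(A;\cdot)$. For regular $A$ and
$h,h'\in S$ we have $f^0(A;h+h')\ge m_f(A)\|h+h'\|\ge2m_f(A)$. Consequently
\begin{equation}\label{defect}
 \Delta_{f,A}(h,h')\le\big(f^0(A;h)-m_f(A)\big)+\big(f^0(A;h')-m_f(A)\big)\,.
\end{equation}

\begin{prop}[transfer of convexity]\label{transfer}
Let $q$ be an equivalent norm on $X$. Then, for typical $g\in\cL$, all
sequences of admissible sets $A_k$ and of $h_k,h_k'\in S$ satisfy
\begin{equation}\label{impl}
 \Delta_{f+g,A_k}(h_k,h_k')\to0\quad\Longrightarrow\quad
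 q\Big(\frac{h_k}{q(h_k)}+\frac{h_k'}{q(h_k')}\Big)\to2\,.
\end{equation}
\end{prop}

\begin{pf}{}
We can assume $q\le\|\cdot\|$. For $n\in\N$ let $\cN_n$ be the set of all
$g\in\cL$ for which there is no $\delta>0$ such that, for all admissible $A$
and $h,h'\in S$,
\begin{equation}\label{impl2}
 \Delta_{f+g,A}(h,h')\le\delta\quad\Longrightarrow\quad
 \Delta_q(h,h')\le\tfrac1n\,.
\end{equation}
Consider any ball $B_{2\rho}(g_0)\subset\cL$. Proposition~\ref{sum}, applied
to $f+g_0$, $U=\Omega$ and the norm $\rho q$, gives $g_1$ with
$\|g_1-g_0\|_\cL\le\rho$ and
\[
 (f+g_1)^0(A;\cdot)=(f+g_0)^0(A;\cdot)+\rho q
 \quad\text{for all admissible } A\,.
\]
If $\|g-g_1\|_\cL<\frac\rho{8n}$, then \eqref{pert} implies
\[
 \Delta_{f+g,A}(h,h')\ge\Delta_{f+g_1,A}(h,h')-\frac\rho{2n}
 \ge\rho\,\Delta_q(h,h')-\frac\rho{2n}\,.
\]
So \eqref{impl2} holds with $\delta=\frac\rho{2n}$, and $\cN_n$ is porous with
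$\alpha=\frac1{16n}$.

For $g\notin\bigcup_n\cN_n$ the left side of \eqref{impl} implies
$\Delta_q(h_k,h_k')\to0$. If $h,h'\in S$ and $q(h)\le q(h')$, then
\[
 q(h+h')\le q(h)\,q\Big(\frac h{q(h)}+\frac{h'}{q(h')}\Big)+q(h')-q(h)
\]
by the triangle inequality. Therefore
\[
 0\le2-q\Big(\frac h{q(h)}+\frac{h'}{q(h')}\Big)
 \le\frac{\Delta_q(h,h')}{\inf_Sq}\,.
\]
This estimate is symmetric in $h$, $h'$ and gives \eqref{impl}.
\end{pf}

\section{Existence of optimal descent directions}\label{s3}

On a set that is fixed in advance we need no assumption on the space.

\begin{theo}[optimal descent direction on a given set]\label{given}
Let $X$ be any Banach space and let $A$ be admissible. Then the following
holds for typical $g\in\cL$. If $A$ is regular for $f+g$, then $f+g$ has a
unique optimal descent direction on $A$, and every minimizing sequence
converges to it.
\end{theo}

\begin{pf}{}
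We write $p_g:=(f+g)^0(A;\cdot)$ and
$M_\delta(g):=\{h\in S\mid p_g(h)<\inf_Sp_g+\delta\}$. Let $\cN_n$ be the set
of all $g$ such that each $M_\delta(g)$, $\delta>0$, contains $h,h'$ with
$\min\{\|h-h'\|,\|h+h'\|\}>\frac1n$.

Given a ball $B_{2\rho}(g_0)$, we put $\sigma:=\frac\rho{32n}$ and
$\mu:=\inf_Sp_{g_0}$, and we choose $e\in M_\sigma(g_0)$. By
Proposition~\ref{sum} there is $g_1$ with $\|g_1-g_0\|_\cL\le\rho$ and
\[
 p_{g_1}(h)=p_{g_0}(h)+\tfrac\rho2\big(\|h\|+\dist(h,\R e)\big)\,.
\]
For $g\in B_\sigma(g_1)$ and $h\in M_\sigma(g)$ we obtain
\[
 \mu+\tfrac\rho2+\tfrac\rho2\dist(h,\R e)-\sigma\le p_g(h)<p_g(e)+\sigma
 \le\mu+\tfrac\rho2+3\sigma\,.
\]
Thus $\dist(h,\R e)<\frac1{4n}$, and $h$ has distance less than $\frac1{2n}$
from $e$ or from $-e$. Hence $g\notin\cN_n$, and $\cN_n$ is porous.

Now let $g\notin\bigcup_n\cN_n$, let $m:=\inf_Sp_g<0$, and let $(h_k)$ be a
minimizing sequence. Then $\min\{\|h_k-h_l\|,\|h_k+h_l\|\}\to0$ as
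$k,l\to\infty$. From $m\|h_k+h_l\|\le p_g(h_k)+p_g(h_l)\to2m$ we get
$\|h_k+h_l\|\to2$. So every minimizing sequence is a Cauchy sequence, and its
limit is an optimal descent direction. Interlacing two minimizing sequences
shows that their limits agree.
\end{pf}

Clearly one exceptional set serves for countably many given sets. In a
non-reflexive space, however, it cannot serve for all compact sets. This does
not follow from the theorem of James, since the linear counterexamples are
removed by arbitrarily small linear perturbations according to the
Bishop--Phelps theorem. By Theorem~\ref{given} the set $A$ below has to
depend on $g$.

\begin{theo}[non-reflexive spaces]\label{nonrefl}
Let $X$ be non-reflexive. Then there is an open ball $\cO\subset\cL$ such
that, for all $g$ in a residual subset of $\cO$, the function $f+g$ has a
compact regular set without optimal descent direction.
\end{theo}

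We prepare the proof with a variant of the classical sequence criteria for
reflexivity (cf.~\cite{Ja1}).

\begin{lem}\label{semi}
Let $X$ be non-reflexive. Then there are $\theta\in\,]0,\frac12[$, $a\in X^*$
with $\|a\|\le1$, seminorms $s_1\le s_2\le\dots\le\|\cdot\|$, and $e_j\in S$
such that
\[
 s_j(e_j)=0\,,\quad\sk a{e_j}\le-\tfrac12\quad\text{for all } j\in\N\,,\qquad
 \lim_{j\to\infty}s_j(h)>2\theta\quad\text{for all } h\in S\,.
\]
\end{lem}

\begin{pf}{}
By the Eberlein--\v Smulian theorem $X$ has a closed separable non-reflexive
subspace $Y$. Fix $\xi\in Y^{**}\setminus Y$ with $\|\xi\|=1$. The projection
of $Y\oplus\R\xi$ onto $Y$ is bounded. Thus $\dist(y,\R\xi)\ge c\|y\|$ for all
$y\in Y$ and some $c\in\,]0,1]$. By the Hahn--Banach theorem, $\dist(y,\R\xi)$
is the norm of $y$ as a functional on $\ker\xi\subset Y^*$. Since $Y$ is
separable, there are $b_i\in\ker\xi$ with $\|b_i\|\le1$ and
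$\sup_{i\in\N}|\sk{b_i}y|\ge c\|y\|$ for all $y\in Y$. Choose $a\in Y^*$ with
$\|a\|\le1$ and $\sk\xi a=-\frac34$. Helly's lemma gives $y_j\in Y$ with
$\|y_j\|\le\frac32$ that agrees with $\xi$ on $a,b_1,\dots,b_j$. We extend $a$
and the $b_i$ to $X$ with the same norms and put
\[
 e_j:=\frac{y_j}{\|y_j\|}\,,\qquad
 s_j(h):=\max\big\{\dist(h,Y),|\sk{b_1}h|,\dots,|\sk{b_j}h|\big\}\,.
\]
It remains to estimate $s:=\lim_js_j(h)$ for $h\in S$. For all $y\in Y$ we
have $c(1-\|h-y\|)\le c\|y\|\le s+\|h-y\|$. Hence
$c\le s+2\dist(h,Y)\le3s$, and we can take $\theta:=c/7$.
\end{pf}

\begin{pf}{ of Theorem \ref{nonrefl}}
We use the Banach--Mazur game in $\cO$. Two players alternately choose
nonempty open sets, each contained in the previous one. If the second player
can force the intersection to lie in a given set, then this set is residual
(cf.~\cite[Theorem~8.33]{Ke}). Take $\theta,a,s_j,e_j$ from Lemma~\ref{semi}
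and an open ball $U\subset\Omega$ on which $f$ is Lipschitz continuous of some
rank $L$.

\step{Step 1: an invariant.}
A \emph{pattern} in a nonempty open set $W\subset U$ is a finite nonempty
family $\cV$ of nonempty open subsets of $W$. For $g\in\cL$ and $h\in S$ let
\[
 \Phi_g(\cV;h):=\max_{V\in\cV}\,\inf_{x\in V}(f+g)^0(x;h)\,,\qquad
 \omega_g(W):=\sup_{\cV}\,\inf_{h\in S}\Phi_g(\cV;h)\,,
\]
where the supremum runs over all patterns in $W$. Both quantities are bounded
in modulus by $L+\|g\|_\cL$. Notice that $\Phi_g(\cV;h)$ does not decrease if
we shrink members of $\cV$ or add new ones. We say that $(g,W)$ has
\emph{type} $t$ if, for each pattern $\cV$ in $W$, each $j\in\N$ and each
$\gamma>0$, there is $h\in S$ with
\[
 \Phi_g(\cV;h)<\omega_g(W)+\gamma\quad\text{and}\quad s_j(h)\le t\,.
\]
It is sufficient for this that there are $\beta>\omega_g(W)$ and patterns
$\cV_j$ in $W$ with
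\begin{equation}\label{crit}
 \Phi_g(\cV_j;h)\ge\beta\quad\text{for all } j\in\N
 \text{ and } h\in S\text{ with } s_j(h)>t\,.
\end{equation}
Indeed, by the definition of $\omega_g(W)$ there is $h\in S$ with
$\Phi_g(\cV\cup\cV_j;h)<\min\{\beta,\omega_g(W)+\gamma\}$.

\step{Step 2: the ball $\cO$.}
Let $K:=L+2$, choose pairwise disjoint nonempty open sets $U_j\subset U$,
$j\in\N$, and let $W_0$ be their union. Take $\ell\in\cL$ that agrees with
$4Ka$ on $U$. We apply Corollary~\ref{glue} to $f+\ell$ and the norms
$\frac{8K}\theta s_j+\|\cdot\|$, and we add $\ell$ to the resulting function.
This gives $\hat g_0\in\cL$ such that, for all $g\in\cO:=B_1(\hat g_0)$,
\[
 \Big|(f+g)^0(x;h)-4K\sk ah-\frac{8K}\theta s_j(h)\Big|\le K
 \quad\text{for } x\in U_j,\ h\in S\,.
\]
For $i\ge j$ we have $s_j(e_i)=0$ and, thus, $(f+g)^0(x;e_i)\le-K$ on $U_j$.
Each member of a pattern $\cV$ in $W_0$ meets some $U_j$. Hence
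$\Phi_g(\cV;e_i)\le-K$ for large $i$, and
\begin{equation}\label{start}
 \omega_g(W_0)\le-K\le-2\,.
\end{equation}
If $s_j(h)>\theta$, then $\Phi_g(\{U_j\};h)\ge-4K+8K-K>0$. By \eqref{crit},
$(g,W_0)$ has type $\theta$ for all $g\in\cO$.

\step{Step 3: the strategy.}
Put $\theta_n:=(2-2^{-n})\theta<1$, $\cO_0:=\cO$, and $\sigma_0:=1$. In round
$n\ge1$ the second player will choose a ball $\cO_n$ of radius $\sigma_n$ and
an open set $W_n$ such that $(g,W_n)$ has type $\theta_n$ for all $g\in\cO_n$.
For $n=0$ this property was shown in Step~2.

Suppose that the first player has chosen a nonempty open subset of
$\cO_{n-1}$. It contains a ball $B_{2\rho_n}(g_n)$ with
$0<\rho_n\le\sigma_{n-1}$. We set
\[
 \sigma_n:=\tfrac18\rho_n(\theta_n-\theta_{n-1})\,,\qquad
 \omega_n:=\omega_{g_n}(W_{n-1})\,,\qquad
 c_n:=\omega_n+\rho_n\theta_{n-1}\,.
\]
Choose a pattern $\cW_n$ in $W_{n-1}$ with
\begin{equation}\label{low0}
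 \Phi_{g_n}(\cW_n;h)>\omega_n-\sigma_n\quad\text{for all } h\in S\,.
\end{equation}
For $n\ge2$ we add to $\cW_n$ the members of the pattern $\cW_{n-1,n-1}$ from
the previous round (defined below). By the definition of $\omega_n$ there is
$h_n\in S$ with $\Phi_{g_n}(\cW_n;h_n)<\omega_n+\sigma_n$. By upper
semicontinuity, each member of $\cW_n$ has a nonempty open subset on which
\begin{equation}\label{up0}
 (f+g_n)^0(x;h_n)<\omega_n+\sigma_n\,.
\end{equation}
We replace each member by an open ball of radius at most $\frac1n$ whose
closure lies in this subset, and we take these finitely many balls pairwise
disjoint. The new pattern is again called $\cW_n$. It still satisfies
\eqref{low0}.

In each $V\in\cW_n$ we choose pairwise disjoint nonempty open sets
$V_1,V_2,\dots$, and we define
\[
 \cW_{n,j}:=\{V_j\mid V\in\cW_n\}\,,\qquad
 U_{n,j}:=\bigcup_{V\in\cW_n}V_j\,,\qquad W_n:=\bigcup_{j\in\N}U_{n,j}\,.
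\]
Corollary~\ref{glue}, applied to $f+g_n$ and the norms
$\rho_n\max\{s_j,\theta_{n-1}\|\cdot\|\}$, gives $\hat g_n$ with
$\|\hat g_n-g_n\|_\cL\le\rho_n$ and
\begin{equation}\label{add}
 (f+\hat g_n)^0(x;h)=(f+g_n)^0(x;h)+\rho_n\max\{s_j(h),\theta_{n-1}\}
\end{equation}
for $x\in U_{n,j}$ and $h\in S$. The second player chooses
$\cO_n:=B_{\sigma_n}(\hat g_n)\subset B_{2\rho_n}(g_n)$.

We claim that every $g\in\cO_n$ satisfies
\begin{align}
 \Phi_g(\cW_{n,j};h)&\ge c_n+6\sigma_n
   &&\text{for } h\in S\text{ with } s_j(h)>\theta_n\,,\label{low}\\
 (f+g)^0(x;h_n)&\le c_n+3\rho_n&&\text{for } x\in W_n\,,\label{up}\\
 \omega_g(W_n)&\le c_n+2\sigma_n\,.\label{om}
\end{align}
By \eqref{low0}, \eqref{add} and \eqref{pert}, the left side of \eqref{low} is
at least $\omega_n-2\sigma_n+\rho_n\theta_n=c_n+6\sigma_n$. Estimate
\eqref{up} follows from \eqref{up0} and $\|g-g_n\|_\cL<2\rho_n$. For
\eqref{om} let $\cV$ be a pattern in $W_n$. After shrinking, each member lies
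in one of the sets $U_{n,1},\dots,U_{n,j}$ for some $j$. Since $(g_n,W_{n-1})$
has type $\theta_{n-1}$, there is $h\in S$ with
$\Phi_{g_n}(\cV;h)<\omega_n+\sigma_n$ and
$s_1(h)\le\dots\le s_j(h)\le\theta_{n-1}$. Then \eqref{add} gives
$\Phi_g(\cV;h)\le c_n+2\sigma_n$, which proves \eqref{om}. By \eqref{low},
\eqref{om} and \eqref{crit}, the pair $(g,W_n)$ has type $\theta_n$, as
required.

\step{Step 4: the compact set.}
Let $g\in\bigcap_n\cO_n$. Denote by $Z_n$ the union of the closures of the
balls in $\cW_n$. Then $W_n\subset Z_n\subset W_{n-1}$, and
\[
 A:=\bigcap_nZ_n=\bigcap_nW_n
\]
is closed and totally bounded, hence compact. Each member of $\cW_{n,n}$
contains the closure of a ball from $\cW_{n+1}$. This ball contains a member
of $\cW_{n+1,n+1}$, and so on. By completeness, $A$ meets every member of
$\cW_{n,n}$. Therefore
\begin{equation}\label{meet}
 (f+g)^0(A;h)\ge\Phi_g(\cW_{n,n};h)\quad\text{for all } n\in\N,\ h\in S\,.
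\end{equation}
Since $g_{n+1}\in\cO_n$, we get
$c_{n+1}\le c_n+2\sigma_n+\rho_{n+1}\le c_n+3\sigma_n$ from \eqref{om}.
Moreover $\sigma_{n+1}\le\sigma_n/8$. Thus $\sigma_n\to0$, $\rho_n\to0$, and
the bounded sequence $c_n+4\sigma_n$ decreases to some $c\in\R$. By
\eqref{start} and $\rho_1\le1$ we have $c\le c_1+4\sigma_1<0$.

From \eqref{up} we obtain $m_{f+g}(A)\le c$. In particular $A$ is regular. On
the other hand, for each $h\in S$ there is $n$ with
$s_n(h)>2\theta>\theta_n$. Then \eqref{meet} and \eqref{low} give
\[
 (f+g)^0(A;h)\ge c_n+6\sigma_n>c\ge m_{f+g}(A)\,.
\]
Hence no $h\in S$ is an optimal descent direction on $A$.
\end{pf}

\section{Uniqueness and stability}\label{s4}

A norm $q$ is locally uniformly convex if $q(x_k)=q(x)=1$ and $q(x_k+x)\to2$
imply $x_k\to x$. By Troyanski~\cite{Tr}, every reflexive Banach space has an
equivalent norm with this property. We use such a norm only as a tool. Optimal
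descent directions always refer to the given norm of $X$.

\begin{theo}[uniqueness on all sets]\label{main}
Let $X$ be reflexive. Then, for typical $g\in\cL$, the function $F:=f+g$ has a
unique optimal descent direction $\ti h$ on every set $A$ that is regular
for $F$. Moreover, for any $\ti a\in\partial F(A)$ of minimal norm:
\begin{enumerate}
\item $\ti h$ is the only $h\in S$ with $\sk{\ti a}h=F^0(A;h)$.
\item Every minimizing sequence converges to $\ti h$.
\item If $a_k\in\partial F(A)$ and $h_k\in S$ satisfy $\|a_k\|\to\|\ti a\|$
and $F^0(A;h_k)-\sk{a_k}{h_k}\to0$, then $h_k\to\ti h$.
\end{enumerate}
If $X$ is also strictly convex, then existence and uniqueness of $\ti h$ hold
for every $g\in\cL$, and $\ti h$ is the only $h\in S$ with
$\sk{\ti a}h=-\|\ti a\|$.
\end{theo}

Together with Theorem~\ref{nonrefl} and Baire's theorem this gives the
following equivalence, for any fixed $f$.

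\begin{cor}[characterization of reflexivity]\label{char}
The following are equivalent:
\begin{enumerate}
\item $X$ is reflexive.
\item For typical $g\in\cL$, $f+g$ has a unique optimal descent direction on
each of its regular sets.
\item For all $g$ in a residual subset of $\cL$, $f+g$ has at least one
optimal descent direction on each of its compact regular sets.
\end{enumerate}
\end{cor}

\begin{pf}{ of Theorem \ref{main}}
Let $q$ be an equivalent locally uniformly convex norm and let $g$ satisfy
\eqref{impl}. Let $A$ be regular for $F$. By reflexivity there is an optimal
descent direction $\ti h$ on $A$.

For (3) we use
$F^0(A;h_k+\ti h)\ge\sk{a_k}{h_k+\ti h}\ge\sk{a_k}{h_k}-\|a_k\|$ and
\eqref{dual} to get
\[
 \Delta_{F,A}(h_k,\ti h)\le\big(F^0(A;h_k)-\sk{a_k}{h_k}\big)
 +\big(\|a_k\|-\|\ti a\|\big)\to0\,.
\]
By \eqref{impl} and local uniform convexity, $h_k/q(h_k)\to\ti h/q(\ti h)$.
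Normalizing with respect to $\|\cdot\|$ we obtain $h_k\to\ti h$.

For (2) we apply (3) with $a_k=\ti a$. This is possible since
\[
 0\le F^0(A;h_k)-\sk{\ti a}{h_k}\le F^0(A;h_k)-m_F(A)\,.
\]
In particular $\ti h$ is unique.

For (1) we notice that $\ti h$ satisfies the equation by \eqref{dual}. If
$h\in S$ satisfies it too, then (3) with $a_k=\ti a$ and $h_k=h$ gives
$h=\ti h$.

Finally let $X$ be strictly convex and let $g$ be arbitrary. Then
$\sk{\ti a}h=-\|\ti a\|$ has at most one solution $h\in S$, and every optimal
descent direction is a solution by \eqref{dual}.
\end{pf}

\begin{rem}
For $g=0$ the last assertion of Theorem~\ref{main} recovers the statement
about $\ti h$ in \cite[Theorem~3.10]{MS}, by the argument given there. Strict
convexity of $X^*$ is needed only for the uniqueness of $\ti a$. We do not
know whether compact sets can be replaced by points or by balls in
Corollary~\ref{char}\,(3).
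\end{rem}

The next example shows that, in contrast to $\ti h$, the element $\ti a$
cannot be made unique by small perturbations. It also shows that the ball
$\cO$ in Theorem~\ref{nonrefl} cannot in general be replaced by $\cL$.

\begin{exam}
Let $\dim X\ge2$, $e\in S$, and $b\in X^*$ with $\|b\|=1$ and $\sk be=-1$.
Then $\pi x:=x+\sk bxe$ projects $X$ onto $Y:=\ker b$ along $e$.
Proposition~\ref{sum} gives a Lipschitz function $G$ on $Y$ with
$G^0(z;u)=\|u\|$ for all $z,u\in Y$. On $\Omega=X$ we consider
\[
 f(x):=\sk bx+2G(\pi x)\,,\qquad F:=f+g\quad\text{with }\|g\|_\cL<\tfrac12\,.
\]
Clearly $F^0(x;e)=-1+g^0(x;e)$. We claim that
\begin{equation}\label{rigid}
 F^0(x;e+u)\ge F^0(x;e)+\tfrac32\|u\|\quad\text{for all } x\in X,\ u\in Y\,.
\end{equation}
For $\eta>0$ there are $t\in\,]0,\eta[$ and a nonempty open set
$V\subset B_\eta(x)$ with $g(y+te)-g(y)>t(g^0(x;e)-\eta)$ for all $y\in V$.
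The set $\pi V$ is open in $Y$. Thus it contains a segment $[z,z+su]$ with
$s>0$ and $G(z+su)-G(z)>s(\|u\|-\eta)$. By continuity we can assume $s=kt/N$
with $k,N\in\N$. Dividing this segment into $k$ equal parts we find $y\in V$
with
\[
 G(\pi y+\tfrac tNu)-G(\pi y)>\tfrac tN(\|u\|-\eta)\,.
\]
On one of the $N$ equal parts $[w,w+\frac tNe]$ of $[y,y+te]$ the increment of
$g$ exceeds $\frac tN(g^0(x;e)-\eta)$. Since $\pi w=\pi y$,
\[
 \frac{F(w+\frac tN(e+u))-F(w)}{t/N}
 \ge-1+2(\|u\|-\eta)+g^0(x;e)-\eta-\tfrac12\|u\|\,,
\]
and $\eta\to0$ gives \eqref{rigid}.

Now let $A\ne\emptyset$ be arbitrary and put
$\mu:=-F^0(A;e)\in\,]\frac12,\frac32[$. Let $b'\in X^*$ be any functional with
$\|b'\|=1$ and $\sk{b'}e=-1$. By \eqref{rigid} the sublinear function
$F^0(A;\cdot)-\mu b'$ is nonnegative on $e+Y$ and, thus, near $e$. It vanishes
at $e$, so it is nonnegative on $X$ by convexity. Hence
$\mu b'\in\partial F(A)$. Every $a\in\partial F(A)$ satisfies
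$\|a\|\ge-\sk ae\ge\mu$. Therefore $A$ is regular and $\mu b'$ has minimal
norm. This has two consequences.
\begin{enumerate}
\item If $X$ is reflexive and $X^*$ is not strictly convex, there are unit
functionals $b\ne b'$ whose midpoint has the value $-1$ at some $e\in S$. Then
$\ti a$ fails to be unique on every set $A$ and for every $g$ with
$\|g\|_\cL<\frac12$.
\item In any $X$, the vector $e$ is the unique optimal descent direction on
every $A$ and for every such $g$. Indeed, by \eqref{dual} with $\ti a=\mu b$,
an optimal descent direction has the form $e+u$ with $u\in Y$, and
\eqref{rigid} gives $u=0$.
\end{enumerate}
\end{exam}

In computations $A$ is replaced by samples or by a small neighborhood. Since
the sets in \eqref{impl} may vary, both approximations are covered.

\begin{cor}[approximation of the set]
Let $X$ be reflexive. Then the following holds for $F=f+g$ with typical
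$g\in\cL$. Let $A$ be regular for $F$ with optimal descent direction $\ti h$,
and suppose that
\begin{enumerate}
\item $A$ is the union of nonempty sets $A_1\subset A_2\subset\dots$, or
\item $A$ is compact and $A\subset A_k\subset B_{\ep_k}(A)$ with $\ep_k\to0$.
\end{enumerate}
Then $A_k$ is regular for large $k$, and the optimal descent directions
$\ti h_k$ on $A_k$ converge to $\ti h$.
\end{cor}

\begin{pf}{}
Let $q$ and $g$ be as in the proof of Theorem~\ref{main}. In case (1) the
numbers $m_F(A_k)$ increase to some $m\le m_F(A)<0$. Let $h$ be a weak cluster
point of $(\ti h_k)$. We have $F^0(A_j;\ti h_k)\le m$ for $k\ge j$, and weak
lower semicontinuity gives $F^0(A_j;h)\le m$ for all $j$. Thus
$F^0(A;h)\le m$ with $\|h\|\le1$, and so $m=m_F(A)$. By \eqref{defect},
\[
 \Delta_{F,A_k}(\ti h_k,\ti h)\le m_F(A)-m_F(A_k)\to0\,,
\]
and \eqref{impl} yields $\ti h_k\to\ti h$ as before.

In case (2) the sets $A_k$ are admissible for large $k$. Compactness and upper
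semicontinuity give $F^0(A_k;\ti h)\to m_F(A)<0$. Hence $A_k$ is regular for
large $k$. Since $F^0(A;\ti h_k)\le m_F(A_k)\le F^0(A_k;\ti h)$, the $\ti h_k$
form a minimizing sequence on $A$, and Theorem~\ref{main}\,(2) applies.
\end{pf}

We call $F$ \emph{uniformly stable} if for each $\ep>0$ there is $\delta>0$
such that, for all sets $A$ regular for $F$ and all $h,h'\in S$,
\[
 \max\{F^0(A;h),F^0(A;h')\}<m_F(A)+\delta\quad\Longrightarrow\quad
 \|h-h'\|\le\ep\,.
\]
Here $\delta$ depends neither on $A$ nor on the distance of $\partial F(A)$
from zero. We need two facts about superreflexivity. A superreflexive space
has an equivalent uniformly convex norm (cf.\ Enflo~\cite{En}). If $X$ is not
superreflexive, then for each $N\in\N$ there are $x_1,\dots,x_N\in X$ and
$b_1,\dots,b_N\in X^*$ of norm at most $1$ with
\begin{equation}\label{james}
 \sk{b_i}{x_k}=\tfrac12\quad\text{for } i\le k\,,\qquad
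 \sk{b_i}{x_k}=0\quad\text{for } i>k
\end{equation}
(cf.\ James~\cite{Ja2} or \cite[Part 4, Chapter I]{Be}).

\begin{theo}[uniform stability]\label{unif}
If $X$ is superreflexive, then $f+g$ is uniformly stable for typical
$g\in\cL$. Otherwise there is an open ball in $\cL$ that contains no $g$ for
which $f+g$ is uniformly stable.
\end{theo}

\begin{pf}{}
For the first assertion let $q$ be an equivalent uniformly convex norm and let
$g$ satisfy \eqref{impl}. If $f+g$ were not uniformly stable, then
\eqref{defect} would give regular sets $A_k$ and $h_k,h_k'\in S$ with
$\Delta_{f+g,A_k}(h_k,h_k')\to0$ and $\inf_k\|h_k-h_k'\|>0$. But \eqref{impl}
implies $h_k/q(h_k)-h_k'/q(h_k')\to0$ and, after normalization,
$h_k-h_k'\to0$.

Now let $X$ not be superreflexive. Let $f$ have rank $L$ on an open ball
$U\subset\Omega$ and put $K:=L+1$. For each $n\in\N$ we fix a system
\eqref{james} with $N=2^n$, where we suppress the dependence on $n$. By
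\emph{blocks} we mean $\{1,\dots,2^n\}$ and the intervals obtained from it by
repeated bisection. For a block $I$ let
\[
 Y_I:=\operatorname{span}\{x_k\mid k\in I\}\,,\qquad
 P_I(h):=K\big(400\dist(h,Y_I)-8\sk{b_1}h\big)\,.
\]
$P_I$ is sublinear and has rank $M:=408K$. We choose pairwise disjoint balls
$B_{r_I}(z_I)\subset U$ with $r_I\le1$, one for each pair $(n,I)$. On
$B_{r_I}(z_I)$ let $g_0(x)$ be the truncation of $P_I(x-z_I)$ at the levels
$\pm M(r_I-\|x-z_I\|)$, and let $g_0=0$ outside these balls. Then $g_0\in\cL$
as in the proof of Corollary~\ref{glue}. Near $z_I$ the function $g_0$ agrees
with the convex function $P_I(\cdot-z_I)$, so $g_0^0(z_I;\cdot)=P_I$. For
$F=f+g$ with $g\in B_1(g_0)$ we get from \eqref{pert} that
\[
 |F^0(z_I;h)-P_I(h)|\le K\quad\text{for all } h\in S\,.
\]
Fix $n$ and put $A_I:=\{z_J\mid J\supset I\}$. Testing with $x_k/\|x_k\|$,
$k\in I$, for the upper bound, we see that
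\begin{equation}\label{range}
 -9K\le m_F(A_I)\le-3K\,.
\end{equation}

Suppose that $F$ is uniformly stable and let $\delta\le K$ belong to
$\ep=\frac1{32}$. Choose $h_I\in S$ with
$F^0(A_I;h_I)<m_F(A_I)+\frac\delta2$. Then $P_I(h_I)\le-K$, which gives
\[
 \sk{b_1}{h_I}\ge\tfrac18\quad\text{and}\quad\dist(h_I,Y_I)\le\tfrac7{400}\,.
\]
Let $I'$ and $I''$ be the left and the right half of $I$ and let
$i:=\min I''$. Then $b_i=0$ on $Y_{I'}$ and $b_i=b_1$ on $Y_{I''}$. Hence
\[
 \|h_{I''}-h_{I'}\|\ge\sk{b_i}{h_{I''}-h_{I'}}
 \ge\tfrac18-\tfrac{14}{400}-\tfrac7{400}>\tfrac1{16}\,.
\]
So one half $J$ of $I$ satisfies $\|h_J-h_I\|>\ep$. Uniform stability on $A_I$
implies
\[
 m_F(A_J)+\tfrac\delta2>F^0(A_J;h_J)\ge F^0(A_I;h_J)\ge m_F(A_I)+\delta\,.
\]
Starting with the largest block we can repeat this step $n$ times. Then
\eqref{range} yields $n\delta\le12K$, which is false for large $n$.
\end{pf}

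We close with an example in the plane. It explains why Theorem~\ref{main}
needs nonsmooth perturbations, even for a polynomial $f$.

\begin{exam}
Let $X=\R^2$ carry the maximum norm and let
\[
 f(x_1,x_2):=\tfrac12x_1^2+x_2\,.
\]
If $g$ is continuously differentiable with $\|g\|_\cL<1$, then
$x_1+\partial_1g(x_1,0)$ changes sign on $[-1,1]$. Thus
$(f+g)'(x)=(0,\beta)$ with $\beta>0$ at some point $x$, and all $(t,-1)$ with
$|t|\le1$ are optimal descent directions on $\{x\}$.

Now take $g$ from Proposition~\ref{sum} with $U=\R^2$,
$\delta=\ep\in\,]0,1[$, and $q=\ep|\cdot|$, where $|\cdot|$ is the Euclidean
norm. Then $\|g\|_\cL\le\sqrt2\,\ep$ and
$\Delta_{f+g,A}(h,h')\ge\Delta_q(h,h')>0$ for distinct $h,h'\in S$. By
\eqref{defect} the optimal descent direction is unique on every regular set.
On $A=\{0\}$ it minimizes $h_2+\ep|h|$ and equals $(0,-1)$, the midpoint of
the segment of optimal descent directions of $f$.
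\end{exam}

\end{document}
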